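\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{break}{\parskip}{\parskip}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{observation}[definition]{Observation}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\minbudget}{\textsc{Budget Minimization}}
\newcommand{\btw}[2]{\langle #1,#2\rangle}

\title{Budget Minimization with Two-Dimensional Precedence Constraints in Strongly Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

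\begin{document}
\maketitle

\begin{abstract}
In \minbudget, also called minimizing maximum cumulative cost, jobs with real costs of either sign have to be sequenced subject to a partial order so that the largest total cost of a prefix is as small as possible. The problem is NP-hard in general. Gottschau, Happach, Kaiser, and Waldmann (2019) solve it in polynomial time for series-parallel and for convex bipartite partial orders, and they propose two-dimensional partial orders as the next case. We give a strongly polynomial algorithm for all two-dimensional partial orders and arbitrary costs. Both earlier cases reduce to this one. We view a schedule as a lattice path that sweeps over a grid. Our structural result is that only polynomially many paths are minimal among those that can be made cheaper with a given extra investment. The algorithm finds all of them by a completion procedure. The degree of its running time is large. As a consequence, the weighted directed cutwidth of a planar $st$-graph can be computed in strongly polynomial time.
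\end{abstract}

\section{Introduction}

An instance $(N,\unlhd,c)$ of \minbudget{} consists of a set $N$ of $n$ jobs, a partial order $\unlhd$ on $N$, and costs $c\in\mathbb{R}^N$. A job of positive cost consumes a resource, such as money, energy, or memory, and a job of negative cost releases it. The \emph{feasible schedules} are the linear extensions $j_1,\dots,j_n$ of $\unlhd$. We look for one that minimizes the \emph{budget} $\max_{0\le l\le n}\sum_{k\le l}c_{j_k}$.

A partial order is \emph{two-dimensional} if it is the intersection of two linear orders. Two such linear orders can be found in polynomial time, and all series-parallel partial orders are two-dimensional, see \cite{Mohring}.

\paragraph{Related Work}
Abdel-Wahab and Kameda \cite{AK78} and Monma and Sidney \cite{MS} solved the series-parallel case. Decompositions of optimal schedules for general partial orders appear in \cite{AK80,Sidney,GHKW}. Rafiey et al.~\cite{Rafiey} study the bipartite case, which is NP-hard, and give polynomial-time algorithms for several graph classes. One of them is the class of bipartite permutation graphs, which corresponds to the two-dimensional orders of height two. Closest to our work is the paper of Gottschau et al.~\cite{GHKW}. It contains polynomial-time algorithms for series-parallel and for convex bipartite partial orders, and it leaves the two-dimensional case open. We know of no earlier polynomial-time algorithm for this case with arbitrary costs.

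Related questions have been asked in geometric terms. Middleton \cite{Middleton} proved that computing the energy barrier between two self-avoiding loops in the plane is NP-hard, and asked about directed paths. Biedl et al.~\cite{BCKR} showed that directed cutwidth is NP-hard on planar digraphs with many sources and sinks, and left open the complexity of sweeping a pseudoline arrangement with a shortest rope. The undirected counterpart of these problems is homotopy height \cite{CMO}, which we do not treat.

\paragraph{Our Results}
We prove that \minbudget{} on two-dimensional partial orders can be solved in strongly polynomial time (Theorem~\ref{thm:main}). The algorithm only adds, subtracts, and compares costs, and the number of its steps is polynomial in $n$. The exponent is large, and we have not tried to optimize it.

In Section~\ref{sec:sweeps}, we place the jobs in an $n\times n$ grid, so that ideals become lattice paths. In Section~\ref{sec:structure}, we study the \emph{threshold} of a path, the least extra investment with which it can be deformed into a cheaper path with the same endpoints. A path is \emph{critical} if its proper subpaths all have larger thresholds. The tools of that section are uncrossing arguments of a familiar kind, compare \cite{BW,Tamaki,CMO,GHKW}.

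Section~\ref{sec:count} contains the main new step. We show that there are only $O(n^{21}\log n)$ critical paths, whatever the costs are. To make the bound independent of the costs, we use a lemma of Goemans on geometrically growing sums, see \cite{Radzik}.

In Section~\ref{sec:algorithms}, we treat critical paths as rewriting rules and generate them by a variant of the completion procedure of Knuth and Bendix \cite{KB}. Once all rules are known, a greedy algorithm finds an optimal schedule. We then recover the convex bipartite case. We also answer the question of Biedl et al., and that of Middleton for lattice paths with fixed endpoints. A routine reduction shows that the problem is weakly NP-hard in dimension three. Section~\ref{sec:conclusion} lists open questions.

\section{Schedules and Sweeps}\label{sec:sweeps}

Let $n\ge2$. We draw the $n\times n$ grid rotated by $45$ degrees. Its \emph{vertices} are the points $(p-q,\,p+q-n)$ with $p,q\in\{0,\dots,n\}$. Its \emph{cells} are identified with their centers $(p-q,\,p+q-n-1)$ for $p,q\in\{1,\dots,n\}$. Every cell has a real cost. Intervals $[u,v]$ of abscissae consist of integers.

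\begin{definition}[Paths and Costs]
A \emph{path} with \emph{domain} $[u,v]$ and \emph{width} $v-u$ is a function $\gamma$ on $[u,v]$ such that all points $(x,\gamma(x))$ are vertices and consecutive values differ by one. A cell $(x,y)$ is \emph{below} $\gamma$ if $x\in[u,v]$ and $y<\gamma(x)$. The \emph{cost} $c(\gamma)$ is the total cost of the cells below $\gamma$.
\end{definition}

A \emph{subpath} is a restriction to a subinterval. We compare paths pointwise and write $\wedge$ and $\vee$ for the pointwise minimum and maximum. These are paths again, and
\begin{equation}\label{eq:mod}
c(\gamma\wedge\delta)+c(\gamma\vee\delta)=c(\gamma)+c(\delta).
\end{equation}
Unless we say otherwise, paths that are compared have the same endpoints. For $\alpha\le\beta$, let $\btw\alpha\beta$ be the set of paths $\gamma$ with $\alpha\le\gamma\le\beta$. A cheapest path in $\btw\alpha\beta$ can be found by dynamic programming from left to right.

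An \emph{excursion} of two paths is an interval $[a,b]$ with $b-a\ge2$ such that the paths agree at $a$ and at $b$ and differ everywhere in between. The difference of two paths is even and changes by at most two per step. So on each excursion one of the paths is above the other.

\begin{definition}[Sweeps]
A \emph{sweep} is a sequence $\gamma_0,\dots,\gamma_m$ of paths with the same endpoints in which consecutive paths differ in at most one vertex. Its \emph{height} is $\max_t c(\gamma_t)$, and its \emph{barrier} is $\max_t c(\gamma_t)-c(\gamma_0)$. It is \emph{upward} if $\gamma_0\le\dots\le\gamma_m$ and \emph{downward} if $\gamma_0\ge\dots\ge\gamma_m$.
\end{definition}

A step that changes a vertex moves the path across one cell, and we call it a \emph{flip}. If $(\gamma_t)$ is a sweep, so are $(\gamma_t\wedge\delta)$ and $(\gamma_t\vee\delta)$. A sweep of a subpath of $\gamma$ extends to a sweep of $\gamma$ with the same changes in cost. Let $\bot$ and $\top$ be the lowest and the highest path from $(-n,0)$ to $(n,0)$.

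\begin{lemma}[Reduction to Sweeps]\label{lem:grid}
\minbudget{} on a two-dimensional partial order with $n$ jobs reduces in strongly polynomial time to finding an upward sweep of minimum height from $\bot$ to $\top$ in the $n\times n$ grid.
\end{lemma}
\begin{proof}
Place the job that has ranks $p$ and $q$ in the two linear orders on the cell with indices $(p,q)$. Give the other cells cost zero. The product order on the indices induces $\unlhd$ on the jobs, and its ideals are the sets of cells below the paths in $\btw\bot\top$. Up to repetitions, upward sweeps from $\bot$ to $\top$ are therefore the linear extensions of the product order. Deleting the empty cells from such an extension gives a feasible schedule whose budget is the height of the sweep. Conversely, every feasible schedule arises in this way: before each job, insert the empty cells that precede it and are not yet listed, and append the remaining cells at the end.
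\end{proof}

From now on, we assume that the costs are \emph{generic}, that is, distinct sets of cells have distinct costs. To achieve this, number the cells and add $2^k\varepsilon$ to the cost of the $k$th cell. For small $\varepsilon>0$, the new costs are generic, and a sweep of minimum height for them has minimum height for the old costs. The algorithm stores $a+b\varepsilon$ as the pair $(a,b)$ and compares pairs lexicographically.

There are two symmetries. We may exchange left and right. We may also exchange up and down and negate all cell costs, which preserves cost differences between paths with the same endpoints. We state results in one orientation and use them in all.

\section{Structure of Improving Sweeps}\label{sec:structure}

Although a schedule only moves upward, it is essential that we allow improvements in both directions.

\begin{definition}[Thresholds and Critical Paths]
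Let $s\ge0$. A path $\gamma$ is \emph{$s$-improvable} if a sweep with barrier at most $s$ leads from $\gamma$ to a cheaper path, and \emph{$s$-stable} otherwise. It is \emph{upward} or \emph{downward $s$-improvable} if the sweep can be chosen upward or downward, respectively. The \emph{threshold} $\theta(\gamma)$ is the least $s$ for which $\gamma$ is $s$-improvable, or $\infty$ if there is none. A path $\alpha$ is \emph{critical} if $\theta(\alpha)<\infty$ and all its proper subpaths are $\theta(\alpha)$-stable.
\end{definition}

Subpaths of $s$-stable paths are $s$-stable. Hence every path with finite threshold has a critical subpath with the same threshold.

\subsection{Uncrossing}

\begin{lemma}[Uncrossing]\label{lem:uncross}
Let $\mu$ be the cheapest path in $\btw\lambda\nu$.
\begin{enumerate}
\item If $\gamma\le\nu$, then $c(\gamma\wedge\mu)\le c(\gamma)$. If $\gamma\ge\lambda$, then $c(\gamma\vee\mu)\le c(\gamma)$.
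\item If $\mu=\nu$, and $\nu'\ge\nu$ is the cheapest path in $\btw\nu{\nu'}$, then $\nu'$ is the cheapest path in $\btw\lambda{\nu'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\gamma\le\nu$, then $\gamma\vee\mu\in\btw\lambda\nu$, so $c(\gamma\vee\mu)\ge c(\mu)$. The first claim of (i) follows from \eqref{eq:mod}, and the second is symmetric. For (ii), every $\gamma\in\btw\lambda{\nu'}$ satisfies $c(\gamma)\ge c(\gamma\vee\nu)\ge c(\nu')$.
\end{proof}

We say that a path $\gamma\ge\sigma$ is \emph{$s$-covered from $\sigma$} if an upward sweep with barrier at most $s$ leads from $\sigma$ to some path $\nu\ge\gamma$. Part (iii) of the next lemma is a constructive form of a monotonicity property that Brightwell and Winkler \cite{BW} proved in greater generality.

\begin{lemma}[Covered Paths]\label{lem:cover}
Let $\sigma$ be a path and $s\ge0$.
\begin{enumerate}
\item If $\sigma$ is $s$-stable, no path that is $s$-covered from $\sigma$ is cheaper than $\sigma$.
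\item Let $\gamma$ be $s$-covered from $\sigma$, and let $\gamma'\ge\sigma$ differ from $\gamma$ in at most one vertex. If $c(\gamma')\le c(\sigma)+s$, then $\gamma'$ is $s$-covered from $\sigma$.
\item If a sweep from $\sigma$ has barrier at most $s$ and only visits paths $\gamma\ge\sigma$, its last path is $s$-covered from $\sigma$. A corresponding upward sweep can be computed from it in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\lambda_t)$ be an upward sweep with barrier at most $s$ from $\sigma$ to $\nu\ge\gamma$, and let $\mu$ be the cheapest path in $\btw\gamma\nu$. By Lemma~\ref{lem:uncross}, the upward sweep $(\lambda_t\wedge\mu)$ from $\sigma$ to $\mu$ has barrier at most $s$. Since $c(\mu)\le c(\gamma)$, this proves (i). In (ii), the case $\gamma'\le\gamma$ is trivial. Otherwise $\gamma'\ge\gamma$, and we append $\mu\vee\gamma'$. This path differs from $\mu$ in at most one vertex and costs at most $c(\gamma')$ by Lemma~\ref{lem:uncross}. Iterating (ii) gives (iii).
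\end{proof}

\subsection{Moves and Lenses}

The following sweeps play a role similar to that of the irreducible intervals in \cite{GHKW}.

\begin{definition}[Moves]
An \emph{upward move} from $\alpha$ to $\beta$ is an upward sweep $\alpha=\gamma_0,\dots,\gamma_m=\beta$ without repetitions, where $m\ge1$, such that $\alpha$ is the cheapest path in $\btw\alpha{\gamma_{m-1}}$ and $\beta$ is the cheapest path in $\btw\alpha\beta$. \emph{Downward moves} are defined symmetrically.
\end{definition}

The two ends of a move have exactly one excursion. Indeed, $\beta$ is cheaper than $\alpha$ on every excursion, while $\alpha$ would be cheaper than $\beta$ on an excursion that the last flip does not affect. If the excursion is the whole domain, we call the move a \emph{lens}. Every move restricts to a lens, and every lens on a subpath of $\gamma$ extends to a move from $\gamma$.

\begin{lemma}[Extracting a Move]\label{lem:extract}
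Given a sweep with barrier $s$ from $\alpha$ to a cheaper path, one can compute in polynomial time a move from $\alpha$ with barrier at most $s$. If the sweep is upward, so is the move.
\end{lemma}
\begin{proof}
Let $(\gamma_t)$ be the sweep. Let $k$ be the first index for which $\btw{\alpha\wedge\gamma_k}{\alpha\vee\gamma_k}$ contains a path $\mu$ that is cheaper than $\alpha$. In step $k$, one of the two bounds moves outward and the other is unchanged. By symmetry, assume $\alpha\wedge\gamma_k=\alpha\wedge\gamma_{k-1}$. For an upward sweep this is always the case. Then $c(\alpha\wedge\gamma_t)\ge c(\alpha)$ for $t\le k$, and $c(\alpha\wedge\mu)\ge c(\alpha)$. By \eqref{eq:mod}, the sweep $(\alpha\vee\gamma_t)_{t\le k}$ has barrier at most $s$, and $\alpha\vee\mu$ is cheaper than $\alpha$.

Lemma~\ref{lem:cover}(iii) gives an upward sweep $(\lambda_t)$ with barrier at most $s$ from $\alpha$ to a path $\nu\ge\alpha\vee\gamma_k\ge\alpha\vee\mu$. Let $m$ be the first index for which the cheapest path $\beta$ in $\btw\alpha{\lambda_m}$ is not $\alpha$. After deleting repetitions, $(\lambda_t\wedge\beta)_{t\le m}$ is a move. Its barrier is at most $s$ by Lemma~\ref{lem:uncross}.
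\end{proof}

In particular, every critical path $\alpha$ is the start of a move with barrier $\theta(\alpha)$, and every such move is a lens.

\begin{lemma}[Paths that Meet a Move]\label{lem:meet}
Consider an upward move from $\alpha$ to $\beta$ with barrier at most $s$, and let $\rho\ge\alpha$.
\begin{enumerate}
\item If $\rho\not\ge\beta$, then $\rho\vee\beta$ is cheaper than $\rho$, and an upward sweep with barrier at most $s$ leads from $\rho$ to $\rho\vee\beta$.
\item If $\rho\ne\alpha$, and $\rho(x)<\beta(x)$ whenever $\rho(x)\ne\alpha(x)$, then $\alpha$ is cheaper than $\rho$, and a downward sweep with barrier at most $s$ leads from $\rho$ to $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma_0,\dots,\gamma_m$ be the move. For (i), we have $c(\rho\vee\gamma_t)-c(\rho)=c(\gamma_t)-c(\rho\wedge\gamma_t)$. For $t<m$, this is at most $c(\gamma_t)-c(\alpha)\le s$. For $t=m$, it is negative.

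In (ii), we have $\rho\le\gamma_{m-1}$, because $\gamma_{m-1}\ge\beta-2$. So $\alpha$ is cheaper than $\rho$. The paths $\rho\wedge\gamma_t$ for $t=m-1,\dots,0$ lead from $\rho$ to $\alpha$, and $c(\rho\wedge\gamma_t)-c(\rho)=c(\gamma_t)-c(\rho\vee\gamma_t)\le c(\gamma_t)-c(\alpha)\le s$.
\end{proof}

\section{The Number of Critical Paths}\label{sec:count}

We bound the number of critical paths in three steps, each of which counts disjoint ranges $(s,s']$ of barrier values. In Section~\ref{sec:guards}, we consider paths that have an easily swept region on both sides. A more stable path can cross such a path but cannot touch it and turn back, and this leaves room for few of them. In Section~\ref{sec:bands}, we use this to count ranges in which a certain kind of barrier between two stable paths is overcome. In Section~\ref{sec:compare}, we show that outside all these ranges, the thresholds of critical paths with the same endpoints spread out geometrically.

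\subsection{Guarded Paths}\label{sec:guards}

\begin{definition}[Guarded Paths and Active Ranges]
A path $\alpha$ is \emph{$s$-guarded from above} if every path $\rho\ge\alpha$ on a subinterval of its domain that starts and ends on $\alpha$ and has at least two excursions with $\alpha$ is $s$-improvable. Being $s$-guarded from below is defined symmetrically. For $0\le s<s'$, the range $(s,s']$ is \emph{active} if some path is $s$-stable, $s'$-improvable, and $s'$-guarded from both sides.
\end{definition}

Being $s$-guarded passes to subpaths and to larger values of $s$.

Let $\alpha\le\beta$ be paths on $[u,v]$, possibly with different endpoints, such that $\alpha(x)<\beta(x)$ for $u<x<v$. Consider a path $\rho$ on a subinterval that runs weakly between them. It is a \emph{dent} if it starts and ends on $\beta$ and is not a subpath of $\beta$. It is a \emph{bump} if it starts and ends on $\alpha$ and is not a subpath of $\alpha$. A bump is \emph{shallow} if $\rho(x)<\beta(x)$ whenever $\rho(x)\ne\alpha(x)$. For an upward lens with barrier at most $s$, all dents are upward $s$-improvable and all shallow bumps are downward $s$-improvable. To see this, extend them along $\beta$ or $\alpha$, respectively, and apply Lemma~\ref{lem:meet}.

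\begin{lemma}[Guards]\label{lem:guard}
Let $\alpha\le\beta$ be as above.
\begin{enumerate}
\item If all dents and all shallow bumps are $s$-improvable, then $\alpha$ is $s$-guarded from above. This applies to the start of every upward lens with barrier at most $s$.
\item If any path is $s$-stable, $s'$-guarded from above, and downward $s'$-improvable, then $(s,s']$ is active.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\rho\ge\alpha$ have two excursions with $\alpha$, and let $x$ be the right end of the first. Then $u<x<v$, so $\rho(x)<\beta(x)$. If $\rho$ is strictly below $\beta$ throughout the interior of one of the excursions, it contains a shallow bump. Otherwise it meets $\beta$ on both sides of $x$, and the subpath between the two nearest meeting points is a dent.

(ii) By Lemma~\ref{lem:extract}, some subpath is the start of a downward lens with barrier at most $s'$. It is $s'$-improvable, and it is $s'$-guarded from below by (i). It inherits the other two properties.
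\end{proof}

\begin{lemma}[Few Active Ranges]\label{lem:active}
Every family of pairwise disjoint active ranges has $O(n^6)$ members.
\end{lemma}
\begin{proof}
Choose a witnessing path for each range. There are $O(n^4)$ pairs of endpoints. Let $\eta_1,\dots,\eta_k$ be the witnesses for one pair, with ranges $(s_i,s_i']$ in increasing order. We show $k\le n^2+1$.

For $i<j$, the path $\eta_j$ is $s_i'$-stable, while $\eta_i$ is $s_i'$-improvable and $s_i'$-guarded from both sides. So the two paths are distinct, and neither is above the other on two consecutive excursions.

The initial subpaths of $\eta_1,\dots,\eta_k$ form a tree with $k$ leaves, in which each node has at most two children. Suppose that two nodes $\pi\ne\pi'$ with two children each end in the same vertex. Say that $\pi$ is above $\pi'$ on their last excursion. Take a witness that continues $\pi$ with a step up and one that continues $\pi'$ with a step down. The first is above the second on two consecutive excursions, a contradiction. Only $n^2$ vertices allow both steps, so $k-1\le n^2$.
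\end{proof}

\subsection{Bands}\label{sec:bands}

\begin{definition}[Bands]\label{def:band}
Let $0\le s<s'$. A \emph{band} for $(s,s']$ consists of two $s$-stable paths $\alpha\le\beta$ whose only excursion is their whole domain $[u,v]$, and an abscissa $z$ with $u<z<v$, such that
\begin{enumerate}
\item some upward sweep from $\alpha$ to $\beta$ has height at most $s'+\min\{c(\rho):\rho\in\btw\alpha\beta\}$, and
\item $\alpha$ is the cheapest of the paths in $\btw\alpha\beta$ that agree with $\alpha$ at $z$, and $\beta$ is the cheapest of those that agree with $\beta$ at $z$.
\end{enumerate}
\end{definition}

Let $(\gamma_t)$ be the sweep in (i). Every $\rho\in\btw\alpha\beta$ satisfies $c(\rho\vee\gamma_t)-c(\rho)=c(\gamma_t)-c(\rho\wedge\gamma_t)\le s'$. So $\rho$ can be swept upward to $\beta$, and likewise downward to $\alpha$, with barrier at most $s'$. By (ii), all dents within $[u,z]$ are therefore upward $s'$-improvable, and all bumps within $[u,z]$ are downward $s'$-improvable. By Lemma~\ref{lem:guard}(i), the restriction of $\alpha$ to $[u,z]$ is $s'$-guarded from above, and that of $\beta$ is $s'$-guarded from below. The same holds on $[z,v]$.

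\begin{lemma}[Few Ranges with Bands]\label{lem:bands}
Every family of pairwise disjoint ranges that have bands has $O(n^{13})$ members.
\end{lemma}
\begin{proof}
The \emph{signature} of a band consists of its two endpoints and the numbers $z,\alpha(z),\beta(z)$. There are $O(n^7)$ signatures. Let $\alpha\le\beta$ and $\alpha'\le\beta'$ be bands with the same signature for $(s_1,s_1']$ and $(s_2,s_2']$, where $s_1'\le s_2$. We show that $(s_1,s_2']$ is active. Then $k$ disjoint ranges with bands of one signature give $\lfloor k/2\rfloor$ disjoint active ranges, and Lemma~\ref{lem:active} completes the proof.

The paths $\alpha'$ and $\beta'$ are $s_1'$-stable, whereas the costlier of $\alpha$ and $\beta$ is not. So $(\alpha,\beta)\ne(\alpha',\beta')$, and by symmetry we may assume that the pairs differ on $[u,z]$. The gap $(\beta\wedge\beta')-(\alpha\vee\alpha')$ equals two at $u+1$. Let $w$ be the first abscissa in $[u+1,z]$ at which it vanishes, and let $w=z$ if there is none. On $[u,w]$ we have $\alpha\vee\alpha'\le\beta\wedge\beta'$.

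Suppose that $\alpha$ and $\alpha'$ have an excursion within $[u,w]$. If $\alpha'$ were the upper path there, it would contain a bump of the first band and be $s_1'$-improvable. So $\alpha$ is the upper path, and this part of $\alpha$ is a bump of the second band. It is downward $s_2'$-improvable, $s_1$-stable, and $s_1'$-guarded from above. By Lemma~\ref{lem:guard}(ii), the range $(s_1,s_2']$ is active. An excursion of $\beta$ and $\beta'$ within $[u,w]$ is handled symmetrically.

Now suppose that there is no excursion of either kind. Then $\alpha$ and $\alpha'$ are comparable on $[u,w]$, and so are $\beta$ and $\beta'$. Moreover $w<z$, since the pairs agree at $z$ and differ somewhere before. Thus $\alpha'(w)=\beta(w)$ or $\beta'(w)=\alpha(w)$. In the first case, $\alpha'\ge\alpha$ on $[u,w]$, and this part of $\alpha'$ is a dent of the first band. In the second case, $\beta'\le\beta$ on $[u,w]$, and this part of $\beta'$ is a bump of the first band. Both contradict $s_1'$-stability.
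\end{proof}

The next lemma explains why bands matter. In a range without a band, a path of small extra cost that can be reached at all can be covered with a barrier close to the lower end of the range.

\begin{lemma}[Ranges without Bands]\label{lem:reroute}
Let $h\ge0$, $\Delta>0$, and $s\ge h+\Delta$, and suppose that there is no band for $(h,s]$. Let $\sigma$ be $s$-stable, and let an upward sweep with barrier at most $s$ lead from $\sigma$ to a path $\kappa$ with $c(\kappa)\le c(\sigma)+\Delta$. Then $\kappa$ is $(h+2\Delta)$-covered from $\sigma$.
\end{lemma}
\begin{proof}
We measure all costs relative to $\sigma$, so that $c(\sigma)=0$. The following fact is used twice.
\begin{itemize}
\item[$(*)$] Let $\alpha\le\beta$, where $\alpha$ is not downward $h$-improvable and $\beta$ is not upward $h$-improvable. Then from every path in $\btw\alpha\beta$, a sequence of moves with barriers at most $h$ leads to an $h$-stable path without leaving $\btw\alpha\beta$.
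\end{itemize}
Indeed, Lemma~\ref{lem:extract} supplies such moves until the path is $h$-stable. By Lemma~\ref{lem:meet}(i), applied with $\rho=\beta$, an upward move cannot leave $\btw\alpha\beta$. By symmetry, neither can a downward move.

Starting from $\kappa$, apply upward moves with barrier at most $h$ as long as possible, and let $\nu$ be the result. Then $c(\nu)\le\Delta$, and $\nu$ is not upward $h$-improvable. As $h+\Delta\le s$, there is an upward sweep $(\kappa_t)$ from $\sigma$ to $\nu$ of height at most $s$. By Lemma~\ref{lem:cover}(i), all paths in $\btw\sigma\nu$ have non-negative cost.

Call $\beta\in\btw\sigma\nu$ a \emph{rung} if it is $h$-stable and is the cheapest path in $\btw\beta\nu$. Rungs cost at most $\Delta$. Apply $(*)$ to $\nu\in\btw\sigma\nu$. By induction and Lemma~\ref{lem:uncross}(ii), the current path $\gamma$ is always the cheapest in $\btw\gamma\nu$, so the next move is downward. Hence $\nu$ is joined to a rung by a sweep in $\btw\sigma\nu$ of height at most $h+\Delta$. We claim that every rung $\beta\ne\sigma$ is joined to a lower rung by a sweep in $\btw\sigma\nu$ of height at most $h+2\Delta$. Then the same bound holds for a sweep from $\sigma$ to $\nu\ge\kappa$, and the lemma follows from Lemma~\ref{lem:cover}(iii).

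Among the $h$-stable paths in $\btw\sigma\beta$ that are cheaper than $\beta$, choose a maximal one $\alpha$ with respect to $\le$. The path $\sigma$ is among them. Call $\rho\in\btw\alpha\beta$ \emph{low} if $c(\rho)<c(\beta)$. By maximality, the moves in $(*)$ lead from every low path to $\alpha$. Thus $\alpha$ is the cheapest path in $\btw\alpha\beta$, and it is a rung by Lemma~\ref{lem:uncross}(ii). Moreover, every low path is joined to $\alpha$ by a sweep in $\btw\alpha\beta$ of height at most $h+\Delta$.

\emph{Case 1: there are low paths $\rho_1,\rho_2$ with $\rho_1\vee\rho_2=\beta$.}
Let $(\lambda_t)$ be the sweep from $\rho_1$ to $\alpha$. Then $(\lambda_t\vee\rho_2)$ leads from $\beta$ to $\rho_2$, and
\[
c(\lambda_t\vee\rho_2)=c(\lambda_t)+c(\rho_2)-c(\lambda_t\wedge\rho_2)\le h+2\Delta .
\]
Continuing from $\rho_2$ to $\alpha$ proves the claim.

\emph{Case 2: there are no such paths.}
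Consider the low paths that have exactly one excursion with $\beta$. Each excursion of $\alpha$ and $\beta$ gives one, by following $\alpha$ there and $\beta$ elsewhere. The interiors of the excursions of all these low paths are pairwise intersecting intervals, so they have a common point $z$. In particular, $\alpha$ and $\beta$ have only one excursion. Every low path is cheaper than $\beta$ on one of its excursions with $\beta$, so it differs from $\beta$ at $z$. This gives condition (ii) of Definition~\ref{def:band}. The paths $(\kappa_t\vee\alpha)\wedge\beta$ form an upward sweep from $\alpha$ to $\beta$. Since $\beta$ is a rung, Lemma~\ref{lem:uncross}(i) gives
\[
c\bigl((\kappa_t\vee\alpha)\wedge\beta\bigr)\le c(\kappa_t\vee\alpha)=c(\kappa_t)+c(\alpha)-c(\kappa_t\wedge\alpha)\le s+c(\alpha),
\]
which is condition (i). So the restrictions of $\alpha$ and $\beta$ to their excursion form a band for $(h,s]$, and this case cannot occur.
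\end{proof}

\subsection{Critical Paths with the Same Endpoints}\label{sec:compare}

In the next two lemmas, $\alpha\ne\alpha'$ are critical paths with the same endpoints, with domain $[u,v]$ and thresholds $\theta\le\theta'$. We assume that there are upward lenses from $\alpha$ to $\beta$ and from $\alpha'$ to $\beta'$ with barriers $\theta$ and $\theta'$. Both $\alpha$ and $\alpha'$ then begin with a step down and end with a step up, so they agree at $u+1$ and at $v-1$.

\begin{lemma}[Two Dents]\label{lem:dents}
We have $\theta<\theta'$. If $(\theta,\theta']$ is not active, there are $u<w_1\le w_2<v$ such that the restrictions of $\alpha$ to $[u,w_1]$ and to $[w_2,v]$ are dents of the lens from $\alpha'$ to $\beta'$.
\end{lemma}
\begin{proof}
Let $w_1$ be the first abscissa after $u$ at which $\alpha\vee\alpha'$ and $\beta\wedge\beta'$ agree. Strictly between $u$ and $w_1$, the former is strictly below the latter.

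Suppose that $\alpha$ and $\alpha'$ have an excursion within $[u,w_1]$. It does not start at $u$, so it determines proper subpaths. The upper of these is a shallow bump of the lens that starts in the other path. It cannot belong to $\alpha'$, whose proper subpaths are $\theta$-stable. So it is a proper subpath of $\alpha$ that is downward $\theta'$-improvable. Hence $\theta<\theta'$, and $(\theta,\theta']$ is active by Lemma~\ref{lem:guard}.

Otherwise $w_1<v$, since $\alpha\ne\alpha'$, and the two paths are comparable on $[u,w_1]$. If $\alpha'\ge\alpha$ there, then $\alpha'(w_1)=\beta(w_1)$, because $\alpha'(w_1)<\beta'(w_1)$. This proper subpath of $\alpha'$ would be a dent of the first lens and hence $\theta$-improvable, which is impossible. So $\alpha\ge\alpha'$ on $[u,w_1]$, and in the same way this part of $\alpha$ is a dent of the second lens. It is $\theta'$-improvable and $\theta$-stable, so $\theta<\theta'$.

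The same argument applies to the last abscissa $w_2$ before $v$ at which $\alpha\vee\alpha'$ and $\beta\wedge\beta'$ agree. If $w_1<v$, then $w_1\le w_2$ by definition.
\end{proof}

The next proof has to keep a sweep below a given vertex. Let $C$ be the sum of the absolute values of all cell costs. For a cell $e$, let $c^e$ arise from $c$ by raising the cost of $e$ by $2C+1$. These costs are again generic. Let $\mathcal{F}$ consist of $c$ and the $n^2$ cost functions $c^e$.

\begin{lemma}[Close Thresholds]\label{lem:close}
Let $\Delta=\theta'-\theta$ and $h=\theta-2\Delta$. If $h\ge0$, then $(\theta,\theta']$ is active, or there is a band for $(h,\theta']$ with respect to some cost function in $\mathcal{F}$.
\end{lemma}
\begin{proof}
Suppose that neither holds. Take $w_1,w_2$ from Lemma~\ref{lem:dents}, put $R_1=[u,w_1]$ and $R_2=[w_2,v]$, and let $\rho_i$ be the restriction of $\alpha$ to $R_i$. Both $\rho_i$ are $\theta$-stable. The idea is that the second lens has to invest more than $\theta$ in each of the two dents. When it does so for the later dent, the earlier one has been passed at a remaining cost below $\Delta$. By Lemma~\ref{lem:reroute}, an investment of $\theta$ would then have been enough for the earlier dent.

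Let $\gamma_0,\dots,\gamma_m$ be the lens from $\alpha'$ to $\beta'$, and let $\gamma^i_t$ be the restriction of $\gamma_t\vee\alpha$ to $R_i$. As $\rho_i$ is a dent, these paths form an upward sweep from $\rho_i$ to a cheaper path. By Lemma~\ref{lem:cover}(i), there is a first index $t_i$ for which $\gamma^i_{t_i}$ is not $\theta$-covered from $\rho_i$. Lemma~\ref{lem:cover}(i) and (ii) give
\begin{equation}\label{eq:first}
c(\gamma^i_t)\ge c(\rho_i)\quad\text{for }t<t_i,\qquad c(\gamma^i_{t_i})>c(\rho_i)+\theta .
\end{equation}
Exchanging left and right if necessary, we assume $t_1\le t_2$.

For $t\le t_2$, let $\kappa_t$ follow $\gamma_t$ on $[u,w_2]$ and $\gamma_t\wedge\alpha$ on $R_2$. The two parts fit together, because $\gamma_t(w_2)\le\beta'(w_2)=\alpha(w_2)$. We obtain an upward sweep from $\alpha'$, and \eqref{eq:mod} yields
\[
c(\kappa_t)=c(\gamma_t)-\bigl(c(\gamma^2_t)-c(\rho_2)\bigr).
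\]
By \eqref{eq:first}, its barrier is at most $\theta'$, and $c(\kappa_{t_2})\le c(\alpha')+\Delta$. Since $\alpha(v-1)=\alpha'(v-1)$, all $\kappa_t$ agree at $v-1$. Restricting them to $[u,v-1]$ gives an upward sweep from a path $\sigma$ to a path $\kappa$ with the same changes in cost. The path $\sigma$ is $\theta'$-stable, being a proper subpath of $\alpha'$.

Let $\tilde c=c^e$ for the cell $e=(w_1,\alpha(w_1)+1)$, or $\tilde c=c$ if there is no such cell. Paths that do not pass above $\alpha$ at $w_1$ keep their cost, and all others become more expensive. So the sweep from $\sigma$ to $\kappa$ is unaffected, and $\sigma$ remains $\theta'$-stable. Apply Lemma~\ref{lem:reroute} to $\tilde c$ with $s=\theta'$. It gives an upward sweep $(\lambda_t)$ from $\sigma$ to a path $\nu\ge\kappa$ whose barrier for $\tilde c$ is at most $h+2\Delta=\theta$. Since $\theta\le C$, this sweep does not cross $e$. Thus $\lambda_t(w_1)\le\alpha(w_1)$ for all $t$, and the barrier for $c$ is at most $\theta$ as well.

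Let $\lambda^+_t$ be the restriction of $\lambda_t\vee\alpha$ to $R_1$. Let $\lambda^-_t$ follow $\lambda_t\wedge\alpha$ on $R_1$ and $\lambda_t$ elsewhere. As $\alpha\ge\alpha'$ on $R_1$, we have $\lambda^-_t\in\btw\sigma\nu$, so $c(\lambda^-_t)\ge c(\sigma)$ by Lemma~\ref{lem:cover}(i). Therefore
\[
c(\lambda^+_t)-c(\rho_1)=c(\lambda_t)-c(\lambda^-_t)\le\theta .
\]
So $(\lambda^+_t)$ is an upward sweep from $\rho_1$ with barrier at most $\theta$. On $R_1$ we have $\nu\ge\kappa=\gamma_{t_2}\ge\gamma_{t_1}$. Hence $\gamma^1_{t_1}$ is $\theta$-covered from $\rho_1$, contrary to the choice of $t_1$.
\end{proof}

Lemma~\ref{lem:close} says nothing about thresholds that are far apart. For those we use a variant of a lemma of Goemans, see \cite{Radzik}, with its usual proof.

\begin{lemma}[Geometric Growth]\label{lem:growth}
There is an integer $q=O(n^2\log n)$, depending only on $n$, with the following property. If $d_1,\dots,d_q>0$ are linear combinations of the cell costs with coefficients in $\{-2,\dots,2\}$, then $d_{i+1}\le\frac32d_i$ for some $i<q$.
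\end{lemma}
\begin{proof}
Let $m=n^2$ and $d_i=y_i\cdot c$ with $y_i\in\{-2,\dots,2\}^m$. If the conclusion fails, the system $y_1\cdot x=1$, $(2y_{i+1}-3y_i)\cdot x\ge0$ for $i<q$ has the solution $c/d_1$. Its coefficients are integers of absolute value at most $10$. By Cramer's rule, applied to a minimal face, it also has a solution $x$ with entries of absolute value at most $m!\,10^m$. Then $(3/2)^{q-1}\le y_q\cdot x\le2m\cdot m!\,10^m$, which is false for a suitable $q=O(m\log m)$.
\end{proof}

\begin{theorem}[Number of Critical Paths]\label{thm:count}
For generic costs on the $n\times n$ grid, there are $O(n^{21}\log n)$ critical paths.
\end{theorem}
\begin{proof}
Call a range \emph{marked} if it is active for $c$ or has a band for some cost function in $\mathcal{F}$. By Lemmas~\ref{lem:active} and~\ref{lem:bands}, a family of pairwise disjoint marked ranges has $O(n^{15})$ members.

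Fix two endpoints, and consider the critical paths between them that start an upward lens whose barrier is their threshold. By Lemma~\ref{lem:dents}, their thresholds are distinct, say $0\le\theta_1<\dots<\theta_k$. Let $a+q\le k$. A threshold is the difference of the costs of two paths, so Lemma~\ref{lem:growth} applies to $d_i=\theta_{a+i}-\theta_a$. For some $i<q$, the gap $\Delta=\theta_{a+i+1}-\theta_{a+i}$ is at most $d_i/2$, that is, $\theta_{a+i}-2\Delta\ge\theta_a$. By Lemma~\ref{lem:close}, the range $(\theta_a,\theta_{a+q}]$ contains a marked range.

Taking $a=1,q+1,2q+1,\dots$ gives $\lfloor(k-1)/q\rfloor$ disjoint marked ranges. So $k=O(n^{17}\log n)$. Downward lenses are symmetric, and there are $O(n^4)$ pairs of endpoints.
\end{proof}

\section{Algorithms}\label{sec:algorithms}

Let $K$ be the number of critical paths. The algorithms of this section run in time polynomial in $n$ and $K$. They do not use guards or bands.

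\subsection{Greedy Descent}

A \emph{greedy descent} is a sequence of paths $\gamma_0,\gamma_1,\dots$ in which a move with barrier $\theta(\gamma_i)$ leads from $\gamma_i$ to $\gamma_{i+1}$. A cell may be flipped repeatedly, so we need a bound on the length.

\begin{lemma}[Length of Greedy Descents]\label{lem:greedy}
A greedy descent has at most $(K+1)n^2$ moves. If it starts in $\bot$, all its moves are upward.
\end{lemma}
\begin{proof}
Call $i$ a \emph{record} if $0<\theta(\gamma_i)<\infty$ and $\theta(\gamma_i)>\theta(\gamma_j)$ for all $j<i$. Each finite threshold is that of a critical path, so there are at most $K$ records. The moves before the first record have barrier zero. They are single flips that lower the cost, so no cell is flipped twice among them.

It remains to show that the moves from a record $i$ up to the next record, or up to the end, all have the same direction. Suppose that move $i$ is upward and that $j$ is the first downward move among them. Then $\theta(\gamma_j)\le\theta(\gamma_i)$. By Lemma~\ref{lem:uncross}(ii), $\gamma_j$ is the cheapest path in $\btw{\gamma_i}{\gamma_j}$, so $\gamma_i\not\le\gamma_{j+1}$. By Lemma~\ref{lem:meet}(i), $\gamma_i$ is downward $\theta(\gamma_j)$-improvable. Hence there are both an upward and a downward sweep from $\gamma_i$ with barrier exactly $\theta(\gamma_i)$. As the costs are generic, their most expensive paths coincide and must be $\gamma_i$. This contradicts $\theta(\gamma_i)>0$.

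If $\gamma_0=\bot$ and the first $j$ moves are upward, then $\gamma_j$ is the cheapest path in $\btw\bot{\gamma_j}$, and no downward move starts in it.
\end{proof}

\subsection{Computing the Critical Paths}

A \emph{rule} for a critical path $\alpha$ is a lens from $\alpha$ with barrier $\theta(\alpha)$. It can be \emph{applied} to every path that has $\alpha$ as a subpath. The critical paths with threshold zero are the paths of width two that a flip makes cheaper, and these flips are their rules.

We keep a list $L$ with at most one rule per critical path. Critical paths without a rule in $L$ are \emph{missing}. The list is \emph{initial} if no path with threshold zero is missing and no missing path has a smaller threshold than a listed one. The \emph{run} of a path repeatedly applies an applicable rule of smallest barrier, with ties broken by the order of $L$, until no rule applies. If $L$ is initial and some rule applies to $\gamma$, then the smallest barrier of an applicable rule is $\theta(\gamma)$, because $\gamma$ has a critical subpath with this threshold. So every run is a greedy descent.

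Two rules \emph{overlap} if the domains of their starting paths share at least two abscissae and the paths agree on the shared part. For an ordered pair of overlapping rules, let $\gamma$ be the union of the starting paths, and let $\gamma_1$ and $\gamma_2$ be the results of applying the first and the second rule to $\gamma$. Let $\delta$ be the last path of the run of $\gamma_1$. Form a sweep that follows this run backward from $\delta$ to $\gamma_1$, the first rule backward to $\gamma$, the second rule to $\gamma_2$, and then the run of $\gamma_2$. If the sweep visits a path cheaper than $\delta$, cut it off at the first such path and call it a \emph{candidate}. The \emph{key} of a candidate is the pair of its barrier and the width of $\delta$. The key of a critical path is the pair of its threshold and its width. Keys are compared lexicographically.

\begin{algorithm}[ht]
\KwIn{generic costs on the $n\times n$ grid}
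\KwOut{a list $L$ with a rule for every critical path}
$L\leftarrow$ all flips on paths of width two that lower the cost\;
\While{some ordered pair of overlapping rules in $L$ yields a candidate}{
Choose a candidate with the smallest key\;
Extract a move from it by Lemma~\ref{lem:extract}, and append the move to $L$\;
}
\Return $L$\;
\caption{Completion}\label{alg:completion}
\end{algorithm}

The proof of the next lemma adapts the arguments of Newman \cite{Newman} and of Knuth and Bendix \cite{KB} to sweeps of bounded height.

\begin{lemma}[Missing Paths Yield Candidates]\label{lem:candidate}
Let $L$ be initial, and let $\alpha$ be a missing path with the smallest key. Then some candidate starts in $\alpha$ and has barrier $\theta(\alpha)$.
\end{lemma}
\begin{proof}
Let $s=\theta(\alpha)$ and $B=c(\alpha)+s$. Let $\mathcal{C}$ be the set of paths that are joined to $\alpha$ by a sweep of height at most $B$. An application of a rule to a path in $\mathcal{C}$ is \emph{admissible} if its height is at most $B$.

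No rule applies to $\alpha$, since its proper subpaths have thresholds above $s$. If $\gamma\in\mathcal{C}$ is costlier than $\alpha$, then $\theta(\gamma)\le B-c(\gamma)<s$. So the run of $\gamma$ has a first move, and this move is admissible. Thus the run of any $\gamma\in\mathcal{C}$ reaches a path of cost at most $c(\alpha)$ by admissible moves. Call $\gamma$ \emph{blocked} if the first such path is $\alpha$, and \emph{free} otherwise. Blocked paths cost at least $c(\alpha)$.

The set $\mathcal{C}$ contains paths of both kinds and is connected by flips. A flip, taken in the direction of decreasing cost, applies a rule. So some admissible application changes the kind. Let $\gamma$ be the cheapest path that has such an application. It is costlier than $\alpha$, and the first move of its run is admissible and keeps the kind. Hence two admissible applications lead from $\gamma$ to a blocked path $\gamma_1$ and to a free path $\gamma_2$. By the choice of $\gamma$, all further admissible applications keep the kind. In particular, no path is reached in this way from both $\gamma_1$ and $\gamma_2$.

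The two rules overlap. Otherwise each could be applied admissibly after the other, with the same result. Let $J$ be the union of their domains, and suppose that $J$ is not the whole domain of $\alpha$. Let $\mathcal{C}'$ be the set of paths reached from $\gamma$ by sweeps of height at most $B$ that only change the interior of $J$, and let $\mu$ be its cheapest member. Consider $\eta\in\mathcal{C}'\setminus\{\mu\}$ with $c(\eta)\ge c(\alpha)$. Its restriction to $J$ has a critical subpath with threshold at most $B-c(\eta)\le s$. This subpath has a smaller key than $\alpha$, so it is listed. Applying its rule is admissible and stays in $\mathcal{C}'$. Repeating this from $\gamma_1$, we only meet blocked paths and therefore arrive at $\mu$. So $c(\mu)\ge c(\alpha)$, and we arrive at $\mu$ from $\gamma_2$ as well. This is a contradiction.

Hence $\gamma$ is the union of the starting paths of the two rules. The run of $\gamma_1$ ends in $\alpha$, and the run of $\gamma_2$ reaches a cheaper path, both by admissible moves. The resulting candidate starts in $\alpha$ and has barrier at most $s$, hence exactly $s$.
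\end{proof}

\begin{theorem}[Correctness of Algorithm~\ref{alg:completion}]\label{thm:completion}
For generic costs, Algorithm~\ref{alg:completion} computes a rule for every critical path in strongly polynomial time.
\end{theorem}
\begin{proof}
The list is initial at the start. Suppose that it is initial before an iteration, and consider a candidate that starts in $\delta$. The path $\delta$ has a critical subpath whose threshold is at most the barrier of the candidate. This subpath is missing, as no rule applies to $\delta$, and its key is at most that of the candidate. Together with Lemma~\ref{lem:candidate}, this shows that a candidate exists if and only if some path is missing, and that the smallest keys of candidates and of missing paths are equal. For the chosen candidate, $\delta$ itself is therefore a missing path with the smallest key, and the barrier is $\theta(\delta)$. The extracted move is a rule for $\delta$, and the list remains initial.

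There are at most $K$ iterations. Each considers at most $K^2$ pairs, and each run has at most $(K+1)n^2$ moves by Lemma~\ref{lem:greedy}. By Theorem~\ref{thm:count}, the number of steps is polynomial in $n$. Every number that occurs is a sum or difference of a bounded number of path costs.
\end{proof}

\subsection{Two-Dimensional Partial Orders}

\begin{theorem}[Sweeps of Minimum Height]\label{thm:sweep}
Given arbitrary real costs on the $n\times n$ grid and two paths with the same endpoints, a sweep of minimum height between them can be computed in strongly polynomial time. For the paths $\bot$ and $\top$, the computed sweep is upward.
\end{theorem}
\begin{proof}
Make the costs generic and compute all rules. Let $\gamma$ and $\gamma'$ be the given paths, and let $B$ be the minimum height. Let $\mathcal{C}$ be the set of paths joined to them by sweeps of height at most $B$, and let $\mu$ be its cheapest member. Every $\eta\in\mathcal{C}\setminus\{\mu\}$ satisfies $c(\eta)+\theta(\eta)\le B$. So the runs of $\gamma$ and $\gamma'$ both reach $\mu$ without exceeding the height $B$.

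The next move of a run depends only on the current path. Hence the two runs coincide from their first common path on, and this path is $\mu$ or precedes it. Follow the run of $\gamma$ up to this path and then the run of $\gamma'$ backward. The resulting sweep has height at most $B$, and we do not need to know $B$ or $\mu$ to find it. By Lemma~\ref{lem:greedy} and symmetry, the run of $\bot$ is upward and the run of $\top$ is downward.
\end{proof}

Together with Lemma~\ref{lem:grid}, this proves our main result.

\begin{theorem}[Two-Dimensional Partial Orders]\label{thm:main}
Let $(N,\unlhd,c)$ be an instance of \minbudget{} with a two-dimensional partial order $\unlhd$ and arbitrary real costs. A feasible schedule of minimum budget can be computed in strongly polynomial time.
\end{theorem}

\subsection{Consequences}

Theorem~\ref{thm:main} contains the series-parallel case. A convex bipartite order need not be two-dimensional, so this case takes one more step. Let $N^+$ and $N^-$ be the sets of jobs with non-negative and with negative cost. Gottschau et al.~\cite[Theorem~2 and Corollary~3]{GHKW} show that replacing $\unlhd$ by ${\unlhd}\cap(N^+\times N^-)$ does not change the minimum budget, and that an optimal schedule for the latter order can be turned into one for $\unlhd$ in polynomial time. An order whose strict relations all lie in $N^+\times N^-$ is \emph{convex bipartite} if one of the two sets can be numbered so that the neighbors of each job in the other set are consecutive.

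\begin{corollary}[Convex Bipartite Partial Orders]
\minbudget{} can be solved in strongly polynomial time whenever we are given a two-dimensional order that agrees with $\unlhd$ on $N^+\times N^-$. For a convex bipartite order, such an order can be computed from the numbering.
\end{corollary}
\begin{proof}
The two orders have the same bipartite relaxation, so the first claim follows from Theorem~\ref{thm:main} and the cited result. For the second, suppose that $N^+$ is numbered $1,\dots,k$. Map $i\in N^+$ to the point $(i,-i)$. Map a job in $N^-$ with predecessors $l,\dots,r$ to $(r+\frac12,-l+\frac12)$, and one without predecessors to $(0,0)$. Sort the jobs by each coordinate, breaking ties arbitrarily. Then $i\in N^+$ precedes $j\in N^-$ in both linear orders if and only if $i\unlhd j$. If $N^-$ is numbered, exchange the roles of the two sets and reverse both linear orders.
\end{proof}

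A \emph{planar $st$-graph} is an acyclic plane digraph with a single source and a single sink, both on the outer face. Given edge weights, the \emph{directed cutwidth} is the minimum over all topological orders of the largest total weight of the edges that leave a prefix.

\begin{corollary}[Planar $st$-Graphs]
The directed cutwidth of a planar $st$-graph with non-negative real edge weights can be computed in strongly polynomial time. In particular, the minimum rope-length of a sweep of an arrangement of $x$-monotone pseudolines, in the sense of \cite{BCKR}, can be computed in polynomial time.
\end{corollary}
\begin{proof}
The reachability order of a planar $st$-graph is two-dimensional \cite{Kameda}. Let the cost of a vertex be the weight of its outgoing edges minus that of its incoming edges. The cost of a prefix is then the weight of the edges that leave it, and Theorem~\ref{thm:main} applies. By \cite[Lemma~1]{BCKR}, the minimum rope-length equals the directed cutwidth, for unit weights, of the dual graph of the arrangement, which is a planar $st$-graph.
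\end{proof}

Theorem~\ref{thm:sweep} also yields exact energy barriers between directed paths with fixed endpoints in a square lattice with real edge weights, a case of the question in \cite{Middleton}. As the cost of a cell, one takes the change in weight caused by flipping across it.

Finally, a routine reduction shows that Theorem~\ref{thm:main} does not extend to intersections of three linear orders, unless $\mathrm{P}=\mathrm{NP}$.

\begin{observation}[Dimension Three]
\minbudget{} with costs encoded in binary is NP-hard on partial orders of dimension at most three.
\end{observation}
\begin{proof}
Let the positive integers $a_1,\dots,a_m$ with sum $2A$ be an instance of \textsc{Partition}. Create a chain $z\unlhd z'\unlhd z''$ with costs $4A,2A,-6A$. For each $i$, create jobs $p_i,q_i,r_i$ with costs $3A+a_i,-3A,-2a_i$ and relations $p_i\unlhd q_i$, $p_i\unlhd r_i$, and $z\unlhd r_i$. Without $z$, the order is series-parallel. Adding one element raises the dimension by at most one, see \cite{Trotter}.

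Suppose that $a(S):=\sum_{i\in S}a_i=A$. Schedule the pairs $p_i,q_i$ for $i\in S$, then $z$, then $r_i$ for $i\in S$, then $z'$ and $z''$, and then the remaining triples one by one. The budget is $5A$. Conversely, take a schedule with budget at most $5A$, and let $S$ be the set of $i$ for which $p_i$ precedes $z$. The prefix ending in $z$ costs at least $4A+a(S)$, so $a(S)\le A$. Every prefix that contains $z$ but not $z'$ costs at least $2A$, so no $p_i$ lies between these two jobs. The prefix ending in $z'$ thus costs at least $6A-a(S)$, and $a(S)\ge A$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

\minbudget{} is solvable in strongly polynomial time on two-dimensional partial orders, which settles the case proposed in \cite{GHKW}. The running time that we prove is far from practical. It is governed by the actual number of critical paths, however, and our estimate of that number is wasteful in several places. Any better bound in Theorem~\ref{thm:count} improves the analysis without a change to the algorithm, so it would be valuable to know the true order of growth. The counting argument relies on paths being monotone from left to right. We leave open whether it can be carried over to undirected curves with arbitrary edge weights.

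\end{document}
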